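# The metric entropy of algorithm unrolling models for inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient descent network (GDN) reconstructs a signal in $\mathbb R^d$ by alternating, $D$ times, a gradient step on a known forward model with a learned denoiser. We ask how many essentially different inversion maps it can express when the denoiser is an arbitrary proximal or nonexpansive map, and how the forward model enters this count. For $d\ge2$ we show that the $\epsilon$-entropy is $O(D^{(d-1)/2}\epsilon^{-d})$ for every smooth convex forward model, and that this order is attained. For Gaussian linear models the entropy is an explicit product over the singular values of the forward operator, up to constants at large depth and up to logarithms otherwise. If the operator has a kernel, giving each layer its own denoiser changes the entropy by logarithmic factors at most. We deduce minimax rates and show that a spike-and-slab posterior attains the worst-case rate up to logarithms. We also give a well-specified example where least squares is consistent exactly when $D=o(n^{2/(d-1)})$.

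## 1. Introduction

In an inverse problem, a signal $x\in\mathbb R^d$ must be recovered from an observation $y\in\mathbb R^{d_y}$. The conditional density $e^{-f(y|x)}$ of the observation, called the forward model, is taken as known. The standard example is the Gaussian linear model
$$f(y|x)=\frac1{2v^2}\|y-Ax\|^2+\text{const}.\tag{1}$$
Given a convex regularizer $\mathcal R$, the classical reconstruction is
$$g(y)=\operatorname*{argmin}_x\ \big[f(y|x)+\mathcal R(x)\big].\tag{2}$$

### 1.1. Learning the inversion map

When $\mathcal R$ is unknown but pairs $(\mathbf x_i,\mathbf y_i)$, $1\le i\le n$, are available, the inversion map can be learned by regression. Algorithm unrolling [8] obtains a regression class from an iterative solver for (2). Fix a step size $\gamma$ and put $G_y(x)=x-\gamma\nabla_xf(y|x)$. The GDN of depth $D$ with denoiser $H$ is
$$x^{(0)}=0,\qquad x^{(k)}=H\big(G_y(x^{(k-1)})\big),\qquad g_H(y)=x^{(D)}.\tag{3}$$
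For $H=\operatorname{Prox}^{\gamma\mathcal R}$ this is proximal gradient descent.

Atchadé, Liu and Zhu [2] take $H$ to be a sparse neural network and fit it by a Bayesian method. For a general convex $\mathcal R$ their error bound is, up to logarithms,
$$D^{1+d/2}\,n^{-1/(d+2)}.\tag{4}$$
They interpret the growth in $D$ as overfitting, and note that they have no corresponding lower bound.

The bound (4) comes from counting the weights in one implementation of $H$, and it is insensitive to most features of the forward model. A more basic question seems not to have been raised. *If the regularizer is left entirely free, how many essentially different maps $g_H$ are there, and how does their number depend on the forward model?*

### 1.2. Main contributions

Suppose that $G_y$ is $\varrho$-Lipschitz with $\varrho\le1$. Depth enters our bounds through the *effective depth*
$$T=\sum_{k=0}^{D-1}\varrho^k\asymp\min\Big(D,\frac1{1-\varrho}\Big).$$
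We first show that the $\epsilon$-entropy of the GDN class is at most a constant times $T^{(d-1)/2}\epsilon^{-d}$, whatever the forward model and whatever $d_y$. The bound is sharp in both $T$ and $\epsilon$.

We then treat each linear model (1) separately. Every singular value of $A$ contributes one explicit factor to the entropy. We also bound the entropy of networks with $D$ unrelated denoisers, and find that weight sharing brings essentially no reduction when $A$ has a kernel.

These results determine minimax rates for regression over the class. The worst case over forward models is
$$T^{\frac{d-1}{2d+4}}\,n^{-\frac1{d+2}}.\tag{5}$$
The posterior of [2], with a suitable ReLU architecture, attains (5) up to logarithms. The exponent $1+d/2$ in (4) can therefore be replaced by one below $1/2$ in every dimension. Finally, we locate the depth at which least squares starts to overfit in a Gaussian inpainting problem.

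### 1.3. Related work

Besides [2], the generalization bounds that we know for unrolled and equilibrium networks concern finitely parametrized layers; see [7, 12]. Sample errors for learned quadratic regularizers are obtained in [1]. Tian and Shen [14] prove that least squares over a looped ReLU block of fixed size has risk of order $(D+\log n)/n$ at affine targets. Their lower bound extracts digits from the weights, a mechanism different from ours.

Sonoda et al. [13] study the entropy of compositions of abstract layers. Their general bound rests on a telescoping argument, as does (4). Applied to our class, that argument gives entropy $(T/\epsilon)^d$. They also show that the entropy is bounded in the depth when the layers are nonexpansive maps of a compact state space. This does not cover (3), because $y$ is injected at every step, so a layer need not be nonexpansive in the pair $(x,y)$.

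Our proofs borrow several ideas. Points placed on hyperplanes, through which every segment can be routed with a quadratically small detour, appear in the Steiner spanners of Le and Solomon [10]. The same quadratic gain underlies Dudley's entropy bounds for convex bodies [6]. For linear models we combine a dissipation inequality in the sense of [15] with Minty's correspondence between monotone and nonexpansive maps [11]. The passage from entropy and prior mass to statistical rates follows [4, 16, 18].

### 1.4. Outline of the paper

Section 2 states the entropy bounds and their statistical consequences. Section 3 contains the overfitting example. The entropy upper bounds all come from one result on nonexpansive maps, presented in Section 4. Section 5 lists what remains open, and Appendix A has the remaining proofs.

### 1.5. Notations

Throughout, $d\ge2$. The Euclidean norm is $\|\cdot\|$, the closed unit ball of $\mathbb R^d$ is $\mathbb B$, and $\mathbf e$ is the last coordinate vector. Nonexpansive means $1$-Lipschitz. We set $a\wedge b=\min(a,b)$,
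$$\operatorname{Prox}^{\gamma\mathcal R}(z)=\operatorname*{argmin}_x\big[\gamma\mathcal R(x)+\tfrac12\|x-z\|^2\big],\qquad \|h\|_n^2=\frac1n\sum_{i=1}^n\|h(\mathbf y_i)\|^2 .$$
For a class $\mathcal G$ of maps on a set $\mathsf Y$, $\mathcal N(\epsilon,\mathcal G)$ is the least number of balls of radius $\epsilon$ in the supremum norm that cover $\mathcal G$.

Positive constants $c,C$ may change from line to line. They depend only on $d$, and in the statistical results also on the noise and prior parameters $\sigma,\bar\sigma,\mathsf u$.

## 2. The size of a gradient descent network class

We fix a set $\mathsf Y\subset\mathbb R^{d_y}$ of observations and a number $\varrho\in[0,1]$.

**H1.** *For all $y\in\mathsf Y$, the function $f(y|\cdot)$ is convex with a $\gamma^{-1}$-Lipschitz gradient, $G_y$ is $\varrho$-Lipschitz, and $\|G_y(0)\|\le2$.*

We consider three classes $\mathcal G^{\rm prox}\subset\mathcal G^{\rm ne}\subset\mathcal G^{\rm untied}$ of maps on $\mathsf Y$, all of depth $D$.

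- $\mathcal G^{\rm prox}$ consists of the $g_H$ with $H=\operatorname{Prox}^{\gamma\mathcal R}$, where $\mathcal R$ is proper, lower semicontinuous and convex, with domain in $\mathbb B$.
- $\mathcal G^{\rm ne}$ consists of the $g_H$ with $H:\mathbb R^d\to\mathbb B$ nonexpansive.
- $\mathcal G^{\rm untied}$ allows a different nonexpansive $H_k:\mathbb R^d\to\mathbb B$ at each step of (3).

If $\varrho<1$, the first two classes are also defined for $D=\infty$, by taking limits. In that case $\mathcal G^{\rm prox}$ is the class of variational reconstructions (2).

*Remark.* The first condition in H1 is the one used in [2]. It implies the second with $\varrho=1$, and strong convexity of $f$ allows $\varrho<1$. The radii $1$ and $2$ are a normalization: multiplying both by $R$ replaces $\epsilon$ by $\epsilon/R$. Restricting $\mathcal R$ to $\mathbb B$ does not alter iterates that stay in $\mathbb B$, and bounded iterates are assumed in [2] as well.

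### 2.1. General forward models

**Theorem 1.** *(i) Under H1, for all $D$ and all $\epsilon\in(0,1]$,*
$$\log\mathcal N(\epsilon,\mathcal G^{\rm ne})\le C\,T^{(d-1)/2}\epsilon^{-d}.$$
*(ii) For each $\gamma>0$ and $\varrho\in[0,1]$, there are a forward model with $d_y=d+2$ and a set $\mathsf Y$ satisfying H1 such that, for all $D$ and all $\epsilon\le c$,*
$$\log\mathcal N(\epsilon,\mathcal G^{\rm prox})\ge c\,T^{(d-1)/2}\epsilon^{-d}.$$

*Proof.* See Sections A.2 and A.3. ∎

Part (i) requires no regularity of $f$ in $y$. Part (ii) shows that, in the worst case, proximal denoisers generate as large a class as all nonexpansive ones.

### 2.2. Gaussian linear models

We take the usual step size $\gamma=v^2/\|A\|_{\rm op}^2$ and rescale $y$ so that $\|A\|_{\rm op}=1$.

**H2.** *The forward model is (1), with $\|A\|_{\rm op}=1$ and $\gamma=v^2$. For some noise radius $\eta\in[0,1]$, $\mathsf Y$ is the set of points within distance $\eta$ of $A\mathbb B$.*

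Let $1=a_1\ge\dots\ge a_d\ge0$ be the square roots of the eigenvalues of $A^{\mathsf T}A$. Then H1 holds with $\varrho=1-a_d^2$. Put $b_j=a_j(a_j+\eta)$, $\varphi(s)=s\wedge\sqrt s$, and
$$\mathsf E(\epsilon,t)=\Big(1+\frac{1\wedge b_dt}{\epsilon}\Big)\prod_{j=1}^{d-1}\Big(1+\frac{\varphi(b_jt)}{\epsilon}\Big).$$

**Theorem 2.** *Assume H2 and let $\epsilon\in(0,1]$.*

*(i) For all $D$, $\ \log\mathcal N(\epsilon,\mathcal G^{\rm prox})\le C\,\mathsf E(\epsilon,T)$.*

*(ii) If $\epsilon\le c$ and $D\ge4\log(1/\epsilon)$, then*
$$\log\mathcal N(\epsilon,\mathcal G^{\rm prox})\ge c\,\mathsf E\Big(\epsilon,\ T\wedge\frac{D}{4\log(1/\epsilon)}\Big).$$

*(iii) For all finite $D$, $\ \log\mathcal N(\epsilon,\mathcal G^{\rm untied})\le C\prod_{j=1}^d\big(1+\varphi(b_jT)/\epsilon\big)$.*

*Proof.* See Sections A.2 and A.3. ∎

Three comments are in order.

(a) The bounds (i) and (ii) agree up to constants once $D\ge4T\log(1/\epsilon)$. In the rest of the range of (ii) they agree up to a power of $\log(1/\epsilon)$.

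(b) A direction $j<d$ costs nothing until $T\approx\epsilon/b_j$. Its factor then grows linearly until $T\approx1/b_j$, and like $\sqrt T$ afterwards. For example, if $\eta=1$, a singular value $a_j=T^{-1/2}$ contributes $T^{1/4}/\epsilon$.

(c) If $b_dT\le1$, the product in (iii) equals $\mathsf E(\epsilon,T)$. This holds at every depth if $A$ has a kernel or if $\eta=0$. In the range of (ii), $D$ unrelated nonexpansive denoisers then generate essentially the same entropy as one shared convex regularizer.

### 2.3. Application to minimax rates

Consider the regression model $\mathbf x_i=g(\mathbf y_i)+\boldsymbol\xi_i$ with independent $\mathbf N(0,\bar\sigma^2I_d)$ errors, and set
$$\mathfrak M_n(\mathcal G)=\sup_{\mathbf y_1,\dots,\mathbf y_n\in\mathsf Y}\ \inf_{\hat g}\ \sup_{g\in\mathcal G}\ \mathbb E\|\hat g-g\|_n^2,\qquad \mathsf r_n=1\wedge\Big(\frac{T^{(d-1)/2}}n\Big)^{1/(d+2)}.$$

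**Corollary 3.** *(i) Under H1, $\mathfrak M_n(\mathcal G^{\rm ne})\le C\mathsf r_n^2$. For the model of Theorem 1(ii), $\mathfrak M_n(\mathcal G^{\rm prox})\ge c\,\mathsf r_n^2$.*

*(ii) Under H2, let $\epsilon_n(t)$ solve $n\epsilon^2=\mathsf E(\epsilon,t)$, and let $t_n=T\wedge\frac{D}{C\log(en)}$. If $t_n\ge1$, then*
$$c\,\big(1\wedge\epsilon_n(t_n)^2\big)\le\mathfrak M_n(\mathcal G^{\rm prox})\le C\,\big(1\wedge\epsilon_n(T)^2\big).$$

*Proof.* See Section A.4. ∎

Taking $A$ injective and $D=\infty$ gives the minimax risk for the variational map (2) itself:
$$\mathfrak M_n(\mathcal G^{\rm prox})\asymp1\wedge\bigg(\frac1n\prod_{j=1}^{d-1}\frac{\sqrt{a_j(a_j+\eta)}}{a_d}\bigg)^{2/(d+2)}.$$

### 2.4. Bayesian inference with sparse ReLU denoisers

Let $H_W$ be a feed-forward ReLU network whose linear output is projected onto $\mathbb B$. Let $W\in\mathbb R^q$ collect its weights and biases, and write $g_W=g_{H_W}$. No Lipschitz constraint is imposed on $H_W$.

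We use the prior $\Pi_0$ that the spike-and-slab construction of [2] induces on the effective weights. Given $\mathsf u\ge1$, the entries of $W$ are independent. Each is standard normal with probability $(1+q^{\mathsf u+1})^{-1}$ and zero otherwise. The posterior given the data $\mathcal D$ is
$$\Pi(\mathrm dW|\mathcal D)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n\|\mathbf x_i-g_W(\mathbf y_i)\|^2\Big)\Pi_0(\mathrm dW).\tag{6}$$

**H3.** *The points $\mathbf y_i\in\mathsf Y$ are fixed, and $\mathbf x_i=g(\mathbf y_i)+\boldsymbol\xi_i$ for some map $g$. The errors are independent and centered, with $\mathbb Ee^{\langle u,\boldsymbol\xi_i\rangle}\le e^{\bar\sigma^2\|u\|^2/2}$ for all $u$. Moreover $\sigma>\bar\sigma$.*

**Theorem 4.** *Assume H1 and H3, and let $D<\infty$. There is a choice of layer sizes, depending only on $(d,n,T)$, for which*
$$\mathbb E\int\|g_W-g\|_n^2\,\Pi(\mathrm dW|\mathcal D)\le C\inf_{g_H\in\mathcal G^{\rm ne}}\|g_H-g\|_n^2+C\,\mathsf r_n^2\log^C(en).$$

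*Proof.* See Section A.5. ∎

Under the linear convergence assumption and the choice of depth in [2], the infimum is negligible, so the theorem replaces (4) by (5). By Corollary 3(i), this is optimal up to logarithms under H1 and H3. If $\varrho<1$, the second term stops growing once $D$ exceeds the order of $1/(1-\varrho)$. Unlike the result of [2], ours is stated in expectation and excludes the boundary case $\sigma=\bar\sigma$.

## 3. An illustration with one missing pixel

The lower bounds above use least favorable designs. The exponent $(d-1)/2$ also appears in a correctly specified Bayesian model.

Let $\mathbf x_i\sim\mathbf N(0,I_d)$ be independent, and let $\mathbf y_i$ be the first $d-1$ coordinates of $\mathbf x_i$ plus independent standard Gaussian noise. With $\gamma=1$ we have $G_y(x)=(y,x_d)$. The posterior mean and mode both equal $g(y)=(y/2,0)$, as [2] requires. The true proximal map $z\mapsto z/2$ reproduces $g$ at every depth, so there is no approximation error.

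Let $\mathcal G_D$ be the class of all networks (3) on $\mathbb R^{d-1}$ whose denoiser is the proximal map of a finite convex function. Let $\hat g\in\mathcal G_D$ minimize $n^{-1}\sum_i\|\mathbf x_i-h(\mathbf y_i)\|^2$ over $h\in\mathcal G_D$ to within $n^{-2}$.

**Proposition 5.** *For any sequence of depths $D=D_n$, we have $\|\hat g-g\|_n\to0$ in probability if and only if $D_n=o(n^{2/(d-1)})$.*

*Proof.* See Section A.6. ∎

## 4. A general partition result for nonexpansive maps

To compare two networks, one must compare two denoisers at two different inputs. The next theorem does this directly. Here $Q\subset\mathbb R^m$ is an axis-parallel box centered at the origin, with volume $|Q|$. The set $\mathcal L$ consists of the nonexpansive maps $\Phi:Q\to\mathbb R^{m'}$ with $\|\Phi(0)\|\le2\operatorname{diam}Q$. In this section and in Section A.1, constants depend on $m$ and $m'$.

**Theorem 6.** *Let $0<\delta\le r$, with $\delta=r$ if $m=1$, and suppose that every side of $Q$ has length at least $r$. Then $\mathcal L$ can be partitioned into at most*
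$$\exp\Big(\frac{C|Q|}{r\,\delta^{m-1}}\Big)$$
*classes such that any $\Phi,\Phi'$ in the same class satisfy*
$$\|\Phi(w)-\Phi'(w')\|^2\le\max\big(\|w-w'\|^2+\delta^2,\ r^2\big)\qquad\text{for all }w,w'\in Q.\tag{7}$$

*Proof.* See Section A.1. ∎

There are two gains over a cover in the supremum norm. When (7) is iterated, the errors $\delta$ add in squares, so $T$ steps cost $\sqrt T\delta$. In addition, only $m-1$ of the $m$ directions have to be resolved at scale $\delta$.

### 4.1. Sketch of the proof of Theorem 6

If $\Phi$ and $\Phi'$ agree at a point $p$, then $\|\Phi(w)-\Phi'(w')\|\le\|w-p\|+\|p-w'\|$. So it is enough that they agree on a set through which every long segment can be routed with a small detour.

**Lemma 7.** *Let $0<h\le s$, and suppose that every side of $Q$ has length at least $h$. There is a set $P\subset Q$ of at most $C|Q|/(sh^{m-1})$ points with the following property. Whenever $w,w'\in Q$ and $\|w-w'\|\ge5s$, some $p\in P$ is at distance at least $s$ from both and satisfies*
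$$\|w-p\|+\|p-w'\|\le\|w-w'\|+\frac{h^2}{2s}.$$

*Proof.* Let $\ell_1,\dots,\ell_m$ be the side lengths. For each $i$ with $\ell_i\ge s/\sqrt m$, slice $Q$ by the hyperplanes $w_i\in(s/\sqrt m)\mathbb Z$. There are at most $2\sqrt m\,\ell_i/s$ such slices, and each has an $h$-net of at most $C\prod_{k\ne i}(\ell_k/h)$ points. Let $P$ be the union of these nets.

Along the central piece of length $s$ of the segment $[w,w']$, some coordinate varies by at least $s/\sqrt m$. This piece therefore meets a slice, at a point $o$ whose distance to both endpoints is at least $2s$. Choose $p\in P$ with $\|p-o\|\le h$. Then $p$ is at distance at least $s$ from both endpoints.

Let $u$ be the unit vector from $w$ to $w'$. The inequality $\sqrt{a^2+b}\le a+b/(2a)$ gives
$$\|w-p\|\le\|w-o\|+\langle u,p-o\rangle+\frac{h^2}{4s},\qquad \|w'-p\|\le\|w'-o\|-\langle u,p-o\rangle+\frac{h^2}{4s}.$$
Adding the two bounds completes the proof. ∎

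Recording $\Phi$ on $P$ to precision $h^2/s$ would lose a logarithmic factor. To avoid it, we work through a sequence of scales. At each scale, the previous one already confines $\Phi(p)$ to a thin slab in every direction that matters, so a bounded number of further bits per point suffices.

## 5. Concluding remarks

With a nonexpansive denoiser, depth enlarges a GDN class at most by the factor $T^{(d-1)/2}$ in entropy. For linear models the growth can be read from the singular values.

Some gaps remain. At moderate depth, Theorem 2 is sharp only up to logarithms. Theorem 4 attains the worst-case rate, and we have not shown that the posterior attains the smaller rate of Corollary 3(ii). The dependence of the constants on $d$ is not tracked. Finally, Corollary 3 concerns the regression model. It does not rule out better rates for estimators that also exploit the fact that $\mathbf y_i$ was generated from $\mathbf x_i$ by the known forward model.

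## References

[1] G. S. Alberti, E. De Vito, M. Lassas, L. Ratti, M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. *NeurIPS*, 2021.

[2] Y. Atchadé, X. Liu, Q. Zhu. A statistical perspective on algorithm unrolling models for inverse problems. arXiv:2311.06395.

[3] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[4] A. Bhattacharya, D. Pati, Y. Yang. Bayesian fractional posteriors. *Ann. Statist.* 47, 2019.

[5] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[7] S. Wu Fung, B. Berkels. A generalization bound for a family of implicit networks. arXiv:2410.07427.

[8] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

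[9] A. N. Kolmogorov, V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[10] H. Le, S. Solomon. Truly optimal Euclidean spanners. *FOCS*, 2019.

[11] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[12] E. Schnoor, A. Behboodi, H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364.

[13] S. Sonoda, Y. Hashimoto, I. Ishikawa, M. Ikeda. Why and when deep is better than shallow: implementation-agnostic state-transition model of deep learning. arXiv:2505.15064.

[14] X. Tian, X. Shen. When does looping help? Adaptive depth and risk reversal in neural networks. arXiv:2612.36453.

[15] J. C. Willems. Dissipative dynamical systems, Part I. *Arch. Rational Mech. Anal.* 45, 1972.

[16] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

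[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[18] T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.

## Appendix A. Proofs

### A.1. Proof of Theorem 6

Put $\mathsf n(s,h)=|Q|/(sh^{m-1})$. Call $\mathcal C\subset\mathcal L$ *$(s,h)$-tight* if
$$\|\Phi(w)-\Phi'(w')\|\le\|w-w'\|+h^2/s$$
for all $\Phi,\Phi'\in\mathcal C$ and all $w,w'\in Q$ with $\|w-w'\|\ge s$. Tightness passes to subsets.

**Lemma 8.** *Let $0<h\le s\wedge r$. An $(s,h)$-tight set $\mathcal C$ can be split into at most $\exp(C\mathsf n(s,h))$ sets that are $(5s,h/10)$-tight.*

*Proof.* Put $\alpha=h^2/s$. The slack to be achieved is $\alpha/500$. Let $P$ be given by Lemma 7 for $(s,h/25)$. It has at most $C\mathsf n(s,h)$ points, and its detours are at most $\alpha/1000$.

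For $p\in P$, let $V_p=\{\Phi(p):\Phi\in\mathcal C\}$ and let $K_p$ be the closed convex hull of $V_p-V_p$. The set $K_p$ is the unit ball of a norm on its linear span, and $V_p$ lies in a translate of $K_p$. By the volumetric covering bound, $V_p$ splits into at most $C$ pieces, within each of which all differences lie in $K_p/3000$. Split $\mathcal C$ according to the piece containing $\Phi(p)$, for every $p\in P$.

Take $\Phi,\Phi'$ in one of the resulting sets and $\|w-w'\|\ge5s$, and let $p$ be the point from Lemma 7. We may assume $\|\Phi(w)-\Phi'(w')\|>\|w-w'\|$. Let $u$ be the unit vector in the direction of $\Phi(w)-\Phi'(w')$. For any $\Phi_1,\Phi_2\in\mathcal C$, tightness gives
$$\langle u,\Phi(w)-\Phi_1(p)\rangle\le\|w-p\|+\alpha,\qquad\langle u,\Phi_2(p)-\Phi'(w')\rangle\le\|p-w'\|+\alpha .$$
Adding these yields $\langle u,\Phi_2(p)-\Phi_1(p)\rangle\le3\alpha$. Thus $\langle u,\cdot\rangle\le3\alpha$ on $K_p$, and so $\langle u,\Phi(p)-\Phi'(p)\rangle\le\alpha/1000$. Consequently
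$$\begin{aligned}\|\Phi(w)-\Phi'(w')\|&=\langle u,\Phi(w)-\Phi(p)\rangle+\langle u,\Phi(p)-\Phi'(p)\rangle+\langle u,\Phi'(p)-\Phi'(w')\rangle\\&\le\|w-p\|+\frac{\alpha}{1000}+\|p-w'\|\le\|w-w'\|+\frac\alpha{500}.\qquad∎\end{aligned}$$

*Proof of Theorem 6.* Let $J\ge1$ be the least integer such that $h_0:=50^{-J}r/2\le\delta/4$. Then $h_0>\delta/200$, and $J=1$ if $\delta=r$. For $j\ge-J$ put
$$s_j=5^jr/2,\qquad h_j=10^{\max(-j,0)}h_0 .$$
Note that $h_j\le h_{-J}=s_{-J}\le s_j\wedge(r/2)$.

First partition $\mathcal L$ into sets of diameter at most $s=s_{-J}$ in the supremum norm. As in [9], round $\Phi$ to precision $cs$ on a grid of mesh at most $cs$ with at most $C|Q|/s^m$ nodes. There are at most $(C\operatorname{diam}Q/s)^{m'}$ possible values at the first node, and at most $C$ at any node given the value at a neighbor. Since $\operatorname{diam}Q/s\le C|Q|/s^m$, this gives at most $\exp(C\mathsf n(s_{-J},h_{-J}))$ sets. Each is $(s_{-J},h_{-J})$-tight.

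Now apply Lemma 8 successively until $s_j>\operatorname{diam}Q$. Because $h_{j+1}\ge h_j/10$, the final classes are $(s_j,h_j)$-tight for every $j$. Their number is at most $\exp(C\sum_j\mathsf n(s_j,h_j))$.

For $j\ge0$, each term of the sum is five times the next. For $j<0$ and $m\ge2$, each term is at most half the next. For $m=1$ there is only one negative index. Hence the sum is at most $C\mathsf n(s_0,h_0)\le C|Q|/(r\delta^{m-1})$.

It remains to check (7). If $\|w-w'\|<r/2$, then $\|\Phi(w)-\Phi'(w')\|\le r/2+s_{-J}\le r$. Otherwise $s_j\le\|w-w'\|<5s_j$ for some $j\ge0$, and
$$\|\Phi(w)-\Phi'(w')\|^2\le\big(\|w-w'\|+h_0^2/s_j\big)^2\le\|w-w'\|^2+11h_0^2\le\|w-w'\|^2+\delta^2.\qquad∎$$

### A.2. Upper bounds in Theorems 1 and 2

We may assume $D<\infty$. Indeed, when $\varrho<1$ the output at depth $k$ is within $\varrho^k$ of its limit, and all our bounds increase with $T$.

For two networks fed the same $y$, let $\Delta_k$ be the distance between their $k$-th iterates. Induction on $k$ shows that
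$$\text{if }\Delta_{k_0}\le\frac\epsilon2\text{ and }\Delta_k^2\le\max\Big(\varrho^2\Delta_{k-1}^2+\frac{\epsilon^2}{4T},\ \frac{\epsilon^2}4\Big)\text{ for }k_0<k\le D,\text{ then }\Delta_D\le\epsilon.\tag{8}$$
The inductive claim is $\Delta_k^2\le\frac{\epsilon^2}4\big(1+T^{-1}\sum_{i<k-k_0}\varrho^i\big)$.

We also use Kirszbraun's theorem: a nonexpansive map from a subset of $\mathbb R^m$ to $\mathbb R^{m'}$ has a nonexpansive extension to $\mathbb R^m$.

*Proof of Theorem 1(i).* All inputs to the denoiser lie in $Q=[-3,3]^d$. Apply Theorem 6 to the denoisers with $r=\epsilon/2$ and $\delta=\epsilon/(2\sqrt T)$. For two denoisers in one class, the inputs at step $k$ are within $\varrho\Delta_{k-1}$ of each other, so (7) and (8) with $k_0=0$ give $\Delta_D\le\epsilon$. The logarithm of the number of classes is at most $CT^{(d-1)/2}\epsilon^{-d}$. ∎

Under H2 we work in an orthonormal eigenbasis of $A^{\mathsf T}A$. Then
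$$G_y(x)=Bx+u,\qquad B=\operatorname{diag}(1-a_j^2),\qquad u=A^{\mathsf T}y,\qquad|u_j|\le b_j\le2 .$$

*Proof of Theorem 2(iii).* View a network as a function of $u\in\prod_j[-b_j,b_j]$. Let $\Delta$ denote differences between two inputs of the same network. Since $H_k$ is nonexpansive,
$$\|\Delta x^{(k)}\|^2\le\|B\Delta x^{(k-1)}+\Delta u\|^2\le\varrho\|\Delta x^{(k-1)}\|^2+\langle\Delta u,\,2B\Delta x^{(k-1)}+\Delta u\rangle .$$
Iterating gives $\|\Delta x^{(D)}\|\le T\|\Delta u\|$ and
$$\|\Delta x^{(D)}\|^2\le T\langle\Delta u,\Delta X\rangle,\qquad X(u):=\frac1T\sum_{k=0}^{D-1}\varrho^{D-1-k}\big(2Bx^{(k)}+u\big),\qquad|X_j|\le4.\tag{9}$$

Let $m\ge1$ be the number of indices with $b_jT\ge1$. Take an $\epsilon/(4T)$-net for the coordinates $(u_j)_{j>m}$, with at most $C\prod_{j>m}(1+b_jT/\epsilon)$ points, and freeze these coordinates at one net point. For $j\le m$ put
$$\lambda_j=\sqrt{b_jT},\qquad w_j^\pm=\frac{\lambda_j}2\Big(\frac{u_j}{b_j}\pm X_j(u)\Big),\qquad Q=\prod_{j\le m}[-3\lambda_j,3\lambda_j].$$
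Then $w^\pm\in Q$, and (9) reads
$$\|\Delta x^{(D)}\|^2+\|\Delta w^-\|^2\le\|\Delta w^+\|^2 .$$
So $w^+\mapsto(w^-,x^{(D)})$ is a well-defined nonexpansive map. Extend it to an element $\Phi$ of $\mathcal L$, and apply Theorem 6 with $r=\delta=\epsilon/2$. The logarithm of the number of classes is at most $C\prod_{j\le m}(\lambda_j/\epsilon)$.

Take two networks whose maps $\Phi,\Phi'$ lie in one class, and feed them the same $u$. Then $w^+-w'^+=-(w^--w'^-)$. These terms cancel in (7), which leaves $\|x^{(D)}-x'^{(D)}\|\le\epsilon/2$.

Finally, take the common refinement of these partitions over all net points. Since the networks are $T$-Lipschitz in $u$, two networks in one class differ by at most $\epsilon$ everywhere. ∎

*Proof of Theorem 2(i).* If $b_dT\le1$, the claim follows from (iii). Suppose $b_dT>1$, and put $k_0=\lceil1/b_d\rceil\le D\wedge(3/b_d)$. Applying (iii) at depth $k_0$, we partition the networks into classes within which $\Delta_{k_0}\le\epsilon/2$. The logarithm of their number is at most
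$$C\epsilon^{-d}\prod_{j<d}\sqrt{b_j/b_d}\le C\,\mathsf E(\epsilon,T).$$

For the later steps we need a bound on step lengths, of the type given in [5]. Let $\Psi=\gamma f(y|\cdot)+\gamma\mathcal R$, which has a minimizer in $\mathbb B$. For $k\ge1$, the standard estimates for proximal gradient descent [3, Chapter 10] give
$$\Psi(x^{(k)})-\min\Psi\le\frac1{2k},\qquad\Psi(x^{(k)})-\Psi(x^{(k+1)})\ge\tfrac12\|x^{(k+1)}-x^{(k)}\|^2 .$$
Step lengths are nonincreasing, because $H\circ G_y$ is nonexpansive. Summing from $k$ to $2k-1$ gives $\|x^{(2k)}-x^{(2k-1)}\|\le1/k$. Hence $\|x^{(k)}-x^{(k-1)}\|\le3/k$ for all $k\ge1$.

For $k>k_0$, the subgradient
$$\zeta^{(k)}=G_y(x^{(k-1)})-x^{(k)}=x^{(k-1)}-x^{(k)}+u-A^{\mathsf T}Ax^{(k-1)}\in\gamma\,\partial\mathcal R(x^{(k)})$$
therefore satisfies $|\zeta^{(k)}_j|\le3b_d+b_j+a_j^2\le5b_j$.

Let $\Gamma_{\mathcal R}$ be the set of pairs $(x,\zeta)$ with $\zeta\in\gamma\,\partial\mathcal R(x)$ and $|\zeta_j|\le5b_j$ for all $j$. It is nonempty because $\mathcal R$ has a minimizer. Take $\lambda_j$ and $Q$ as above, now with $m=d$, and put $w_j^\pm=\frac{\lambda_j}2(x_j\pm\zeta_j/b_j)$. Then $w^\pm\in Q$, and for any two pairs
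$$\|\Delta w^+\|^2-\|\Delta w^-\|^2=T\langle\Delta x,\Delta\zeta\rangle .$$
By monotonicity of $\partial\mathcal R$, the map $w^+\mapsto w^-$ defined by $\Gamma_{\mathcal R}$ is nonexpansive. Extend it to an element of $\mathcal L$, and refine the partition by Theorem 6 with $\delta=\epsilon/4$ and $r=\lambda_d\epsilon/4$. This adds at most $C\epsilon^{-d}\prod_{j<d}\lambda_j\le C\,\mathsf E(\epsilon,T)$ to the logarithm of the number of classes.

Take two regularizers in one class, and compare their pairs $(x^{(k)},\zeta^{(k)})$ for $k>k_0$. There are two cases.

- If $T\langle\Delta x,\Delta\zeta\rangle\ge-\delta^2$, then $\Delta_k^2\le\|\Delta x+\Delta\zeta\|^2+2\delta^2/T\le\varrho^2\Delta_{k-1}^2+\epsilon^2/(8T)$.
- Otherwise $\|\Delta w^-\|^2>\|\Delta w^+\|^2+\delta^2$, and (7) forces $\|\Delta w^+\|\le\|\Delta w^-\|\le r$. Then $\lambda_d\Delta_k\le\|\Delta w^++\Delta w^-\|\le2r$, so $\Delta_k\le\epsilon/2$.

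By (8), $\Delta_D\le\epsilon$. ∎

### A.3. Lower bounds in Theorems 1 and 2

Say that $\mathcal G$ contains an *$(N,\epsilon)$-cube* if there are $y^1,\dots,y^N\in\mathsf Y$, vectors $x^1,\dots,x^N$, a number $\theta\in[3\epsilon,12\epsilon]$, and maps $g_\omega\in\mathcal G$, $\omega\in\{-1,1\}^N$, such that
$$\|g_\omega(y^i)-x^i-\omega_i\theta\,\mathbf e\|\le\epsilon\qquad\text{for all }i,\omega .$$
Distinct $g_\omega$ are then at least $4\epsilon$ apart, so $\mathcal N(\epsilon,\mathcal G)\ge2^N$.

**A family of proximal maps.** Fix a smooth function $\chi$, compactly supported in $(-1,1)^d$, with $\chi(w)=w_d$ on $[-\frac12,\frac12]^d$. Fix $\kappa\in(0,\frac14]$ with $\kappa\sup\|\nabla^2\chi\|_{\rm op}\le\frac14$.

Let $t\ge1$, $r\in(0,1]$, $\nu_1,\dots,\nu_{d-1}\in[1/t,1]$ and $\nu_d=1/t$. Put
$$S=\operatorname{diag}(\sqrt{\nu_j}),\qquad H_0=I-\tfrac12S^2,\qquad\beta=1-\frac1{2t},\qquad l_j=\frac r{\sqrt{t\nu_j}} .$$
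Choose distinct centers $z^1,\dots,z^N$ in the lattice $\prod_j2l_j\mathbb Z$. The *cells* $z^i+\prod_j(-l_j,l_j)$ are disjoint. The *core* of a cell is the closed concentric box of half the size. For $\omega\in\{-1,0,1\}^N$ define
$$\psi_\omega(z)=\tfrac12\langle z,H_0z\rangle+\frac{\kappa r^2}t\sum_i\omega_i\,\chi\Big(\frac{\sqrt t}rS(z-z^i)\Big),\qquad H_\omega=\nabla\psi_\omega .$$
The Hessian of the second term lies between $-S^2/4$ and $S^2/4$. Therefore
$$\tfrac14I\preceq\nabla^2\psi_\omega\preceq\big(1-\tfrac1{4t}\big)I .$$
It follows that $H_\omega$ is the proximal map of the finite convex function $\psi_\omega^*-\frac12\|\cdot\|^2$, where $\psi_\omega^*$ is the convex conjugate. Moreover
$$H_\omega(z)=H_0z+\omega_i\frac{\kappa r}t\,\mathbf e\qquad\text{on the core of cell }i.\tag{10}$$

Restricting this convex function to $\mathbb B$ gives a proximal map $\bar H_\omega$, which equals $H_\omega(z)$ whenever $H_\omega(z)\in\mathbb B$. The restriction preserves the strong convexity of $\psi^*_\omega$, so $\bar H_\omega$ is $(1-\frac1{4t})$-Lipschitz. In the next two proofs we take $r=6\epsilon/\kappa\le1$ and $g_\omega=g_{\bar H_\omega}$.

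*Proof of Theorem 1(ii).* Write $y=(y',\tau,\ell)\in\mathbb R^d\times\mathbb R\times\mathbb R$, and let $\operatorname{clip}_\ell$ be the projection onto $[-|\ell|,|\ell|]$. Set
$$f(y|x)=\frac1\gamma\Big[\tfrac12\|x-y'\|^2-\varrho\int_0^{x_d-y'_d-\tau}\operatorname{clip}_\ell(s)\,\mathrm ds\Big]+Z(\tau,\ell).$$
The integral of $e^{-f}$ over $y'$ is finite and independent of $x$, so $Z$ can be chosen to make $e^{-f(\cdot|x)}$ a density for every $x$. We have
$$G_y(x)=y'+\varrho\operatorname{clip}_\ell(x_d-y'_d-\tau)\,\mathbf e ,$$
and H1 holds with $\mathsf Y=\{y:\|G_y(0)\|\le2\}$.

Take $t=T$ and $\nu_j=1$ for $j<d$. Use as centers all lattice points of norm at most $1/2$, so that $N\ge cT^{(d-1)/2}\epsilon^{-d}$. Put $y^i=(z^i,(\beta-1)z^i_d,r/2)\in\mathsf Y$.

The map $G_{y^i}$ takes its values in the core of cell $i$. By (10), the iterates with denoiser $H_\omega$ are $x^{(k)}=H_0z^i+s_k\mathbf e$ for $k\ge1$, where
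$$s_0=-\beta z_d^i,\qquad s_k=\beta\varrho\operatorname{clip}_{r/2}(s_{k-1})+\omega_i\kappa r/T .$$
For $k\ge1$ we have $|s_k|\le\beta r/2+r/(4T)=r/2$. So the iterates stay in $\mathbb B$, and the clipping is inactive after the first step. Hence
$$s_D=(\beta\varrho)^D\operatorname{clip}_{r/2}(s_0)+\omega_i\theta,\qquad\theta=\frac{\kappa r}T\sum_{k<D}(\beta\varrho)^k .$$
Since $\beta^k\ge1-k/(2T)$ and $\sum_{k<D}k\varrho^k\le T^2$, the last sum lies in $[T/2,T]$. Thus $\theta\in[3\epsilon,6\epsilon]$, and we have an $(N,\epsilon)$-cube. ∎

*Proof of Theorem 2(ii).* Let $1\le t\le T\wedge\frac D{4\log(1/\epsilon)}$, and take $\nu_j=1\wedge\max(b_j,1/t)$ for $j<d$. Since $a_d^2T\le1$, we have $a_j^2\le\nu_j$ for every $j\le d$.

Use as centers all lattice points with $|z_j|\le(1\wedge(b_j/\nu_j))/(2\sqrt d)$ for all $j$. Their number satisfies
$$N\ge c\prod_{j=1}^d\Big(1+\frac{(1\wedge(b_j/\nu_j))\sqrt{t\nu_j}}\epsilon\Big)\ge c\,\mathsf E(\epsilon,t).$$
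Indeed, the numerator equals $1\wedge b_dt$ for $j=d$, and is at least $\varphi(b_jt)/\sqrt2$ for $j<d$.

Put $u^i=z^i-BH_0z^i$. Then $|u_j^i|\le(a_j^2+\nu_j/2)|z_j^i|\le b_j/\sqrt d$. By the singular value decomposition, $A^{\mathsf T}\mathsf Y$ contains $\operatorname{diag}(b_j)\mathbb B$. So $u^i=A^{\mathsf T}y^i$ for some $y^i\in\mathsf Y$.

Let $\theta=\kappa r/(t(1-\beta\varrho))$. Since $\frac1{2t}\le1-\beta\varrho\le\frac3{2t}$, we have $4\epsilon\le\theta\le12\epsilon\le r/2$. The point $H_0z^i+\omega_i\theta\mathbf e$ lies in $\mathbb B$, and $G_{y^i}$ sends it to $z^i+\varrho\omega_i\theta\mathbf e$, which is in the core of cell $i$. By (10), it is the fixed point of the contraction $\bar H_\omega\circ G_{y^i}$. Its distance to $g_\omega(y^i)$ is at most $e^{-D/(4t)}\le\epsilon$. This gives an $(N,\epsilon)$-cube. ∎

### A.4. Proof of Corollary 3

The following prior mass bound is standard [4, 18]. We include its short proof.

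**Lemma 9.** *Assume H3. For any family $\{g_W\}$, any prior $\Pi_0$, and any set $U$ with $\Pi_0(U)>0$, the posterior (6) satisfies*
$$\Big(1-\frac{\bar\sigma^2}{\sigma^2}\Big)\,\mathbb E\int\|g_W-g\|_n^2\,\Pi(\mathrm dW|\mathcal D)\le\sup_{W\in U}\|g_W-g\|_n^2+\frac{2\sigma^2}n\log\frac1{\Pi_0(U)} .$$

*Proof.* Put $\alpha=1-\bar\sigma^2/\sigma^2$, $R(W)=\frac n{2\sigma^2}\|g_W-g\|_n^2$, and
$$L(W)=R(W)-\sigma^{-2}\sum_i\langle\boldsymbol\xi_i,(g_W-g)(\mathbf y_i)\rangle .$$
Then $\Pi\propto e^{-L}\Pi_0$, $\mathbb EL=R$ and $\mathbb Ee^{\alpha R-L}\le1$. By Jensen's inequality,
$$\alpha\int R\,\mathrm d\Pi\le\log\int e^{\alpha R-L}\mathrm d\Pi_0-\log\int e^{-L}\mathrm d\Pi_0\le\log\int e^{\alpha R-L}\mathrm d\Pi_0+\log\frac1{\Pi_0(U)}+\frac{\int_UL\,\mathrm d\Pi_0}{\Pi_0(U)} .$$
Take expectations. The first term on the right has nonpositive mean. ∎

*Upper bounds.* Apply Lemma 9 with $\sigma^2=2\bar\sigma^2$ and the uniform prior on the centers of an $\epsilon$-cover. The posterior mean shows that
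$$\mathfrak M_n(\mathcal G)\le C\big(\epsilon^2+n^{-1}\log\mathcal N(\epsilon,\mathcal G)\big).$$
The zero estimator gives $\mathfrak M_n\le1$. Now use Theorems 1(i) and 2(i).

*Lower bounds.* Suppose that $\mathcal G$ contains an $(N,\epsilon)$-cube with
$$850\,n\epsilon^2\le\bar\sigma^2(N\wedge n).\tag{11}$$
By freezing coordinates of $\omega$ we may assume $N\le n$. Choose a design supported on the points $y^i$ that uses each of them at least $n/(2N)$ times, and draw $\omega$ uniformly.

Comparison with the Gaussian law with means $x^i$ bounds the mutual information by $I(\omega;\mathcal D)\le n(13\epsilon)^2/(2\bar\sigma^2)\le N/10$. The $\omega_i$ are independent, so $\sum_iI(\omega_i;\mathcal D)\le N/10$. By Fano's inequality and concavity of the binary entropy, any estimator of $\omega$ makes at least $N/4$ errors in expectation.

Estimate $\omega_i$ by the sign of $\langle\hat g(y^i)-x^i,\mathbf e\rangle$. An error implies $\|\hat g(y^i)-g_\omega(y^i)\|\ge2\epsilon$. Hence $\mathfrak M_n(\mathcal G)\ge\epsilon^2/2$.

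For $c$ small enough, the cubes of Section A.3 satisfy (11) with $\epsilon=c\,\mathsf r_n$ in case (i), and with $\epsilon=c(1\wedge\epsilon_n(t_n))$ and $t=t_n$ in case (ii). In case (ii), $\epsilon\ge cn^{-1/2}$, so $t_n\le D/(4\log(1/\epsilon))$ as required. ∎

### A.5. Proof of Theorem 4

All outputs lie in $\mathbb B$, so the claim is trivial if $\mathsf r_n=1$. Otherwise put $\epsilon=\mathsf r_n$, $\tau=\epsilon/(4T)$ and $\mathsf L=\log(en)$. Then $T\le n^2$ and $\log(1/\tau)\le C\mathsf L$. Fix a nonexpansive $H:\mathbb R^d\to\mathbb B$.

**Step 1: reduction to a convex program.** Let $Q=[-3,3]^d$. Let $P$ be the union of an $\epsilon$-net of $Q$ and the set given by Lemma 7 for $(s,h)=(\epsilon,\epsilon/\sqrt T)$. It has at most $CT^{(d-1)/2}\epsilon^{-d}=Cn\epsilon^2$ points. Put
$$F(z,x)=\max_{p\in P}\big(\|x-H(p)\|^2-\|z-p\|^2\big),$$
so that $F(z,H(z))\le0$.

Suppose that a map $\hat x$ satisfies $F(z,\hat x(z))\le\tau^2$ on $Q$, and that the unprojected output of $H_W$ is within $\tau$ of $\hat x$ on $Q$. Projection onto $\mathbb B$ does not increase the distance to $H(z)$. So for all $z,z'\in Q$ and $p\in P$,
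$$\|H_W(z')-H(z)\|\le\|z'-p\|+\|p-z\|+2\tau .$$
Choose $p$ by Lemma 7 if $\|z-z'\|\ge5\epsilon$, and within $\epsilon$ of $z$ otherwise. The right side is then at most $\max(\|z-z'\|,7\epsilon)+\epsilon/T$. Therefore $\Delta_k\le\max(\varrho\Delta_{k-1},7\epsilon)+\epsilon/T$, and induction gives
$$\sup_{\mathsf Y}\|g_W-g_H\|\le8\epsilon.\tag{12}$$

**Step 2: solving the program with a ReLU network.** The function $F(z,x)+\|z\|^2$ equals $\|x\|^2$ plus a maximum of $|P|$ affine functions of $(z,x)$ with bounded coefficients. By [17], the piecewise linear interpolant of $s^2$ on $[-1,1]$ with mesh $2^{-k}$ is computed by a ReLU network of size and depth $O(k)$. We thus obtain a function $\tilde F$ within $\tau^2/4$ of $F+\|z\|^2$, convex and $C$-Lipschitz in $x\in[-1,1]^d$. It is computed exactly with $C(|P|+\mathsf L)$ weights and depth $C\mathsf L$. It suffices to minimize $\tilde F(z,\cdot)$ to within $\tau^2/2$.

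Consider first a convex $C$-Lipschitz function $\phi$ on $[-1,1]$, available through some $\tilde\phi$ with $|\tilde\phi-\phi|\le\tau'$. Starting from $[-1,1]$, replace the current interval $[a,a+4\ell]$ by $[a+\mu\ell,\,a+\mu\ell+3\ell]$, where $\mu$ is the projection onto $[0,1]$ of
$$\frac12+\frac{\tilde\phi(a+\ell)-\tilde\phi(a+3\ell)}{2\tau'} .$$
The lengths $\ell$ are known in advance, so this update uses a bounded number of ReLU units.

The new interval contains $[a+\ell,a+3\ell]$. If $\mu>0$, then $\phi(a+3\ell)-\phi(a+\ell)\le3\tau'$, and convexity gives $\phi\ge\phi(a+\ell)-\frac32\tau'$ on the discarded left part. The right part is treated symmetrically when $\mu<1$. So the minimum over the interval rises by at most $\frac32\tau'$ per step. After $K\ge1$ steps with $(3/4)^K\le\tau'$, the left endpoint minimizes $\phi$ to within $CK\tau'$.

Now nest this search over the coordinates. Put $\tau_d=c\tau^3$, $K=\lceil\log_{4/3}(1/\tau_d)\rceil$ and $\tau_{j-1}=CK\tau_j$, with $c$ so small that $\tau_0\le\tau^2/2$. With $z$ and the earlier coordinates fixed, $\phi(x_j)=\min_{x_{j+1},\dots,x_d}\tilde F$ is convex and $C$-Lipschitz. By downward induction on $j$, the searches over the later coordinates return a point at which $\tilde F$ is within $\tau_j$ of $\phi(x_j)$. We use this value as $\tilde\phi(x_j)$. The result is the required map $\hat x$, computed from at most $(2K+1)^d$ evaluations of $\tilde F$.

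Large coefficients can be realized by repeated doubling, and values can be carried across layers by $s=\mathrm{ReLU}(s)-\mathrm{ReLU}(-s)$. Hence $\hat x$ is the unprojected output of a layered network $W_\star$ with entries in $[-1,1]$, depth $L_\star\le C\mathsf L^C$, and at most $s_\star\le Cn\epsilon^2\mathsf L^C$ units and nonzero entries. Its layer sizes do not depend on $H$, and $\log q\le C\mathsf L$.

**Step 3: prior mass.** Let $U$ be the set of $W$ with the same support as $W_\star$ and $\|W-W_\star\|_\infty\le\alpha\le1$. Changing one layer at a time shows that, on $Q$, the unprojected outputs of $W\in U$ and $W_\star$ differ by at most $CL_\star(3\sqrt{s_\star})^{L_\star}\alpha$. This is at most $\tau$ for some $\alpha$ with $\log(1/\alpha)\le C\mathsf L^C$. Then (12) holds on $U$, and
$$\Pi_0(U)\ge e^{-1}q^{-(\mathsf u+1)s_\star}(c\alpha)^{s_\star}\ge\exp\big(-Cn\epsilon^2\mathsf L^C\big).$$
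Apply Lemma 9 and take the infimum over $H$. ∎

### A.6. Proof of Proposition 5

The errors $\boldsymbol\xi_i=\mathbf x_i-g(\mathbf y_i)$ are centered Gaussian vectors, independent of the $\mathbf y_i$, with $\mathbb E\|\boldsymbol\xi_i\|^2=(d+1)/2$. So $\|\boldsymbol\xi\|_n\le\sqrt d$ with probability tending to one. For any $h\in\mathcal G_D$, the decrease in training loss from $g$ to $h$ is
$$\mathcal I(h)=2\langle\boldsymbol\xi,h-g\rangle_n-\|h-g\|_n^2 .$$

*Suppose $D=o(n^{2/(d-1)})$.* Since $\|\Delta x^{(k)}\|^2\le\|\Delta y\|^2+\|\Delta x^{(k-1)}\|^2$, every map in $\mathcal G_D$ is $\sqrt D$-Lipschitz. Fix $\tau\in(0,1)$ and tile $\mathbb R^{d-1}$ by cubes of diameter $\tau/\sqrt D$. Let $M$ be the number of cubes containing a sample. For every $R\ge1$,
$$\mathbb EM\le C(R\sqrt D/\tau)^{d-1}+n\,\mathbb P(\|\mathbf y_1\|>R),$$
so $\mathbb EM=o(n)$.

Let $\mathsf P$ be the orthogonal projection that averages over the samples in each cube. Then $\mathbb E\|\mathsf P\boldsymbol\xi\|_n^2\le d\,\mathbb EM/n\to0$, and $\|(I-\mathsf P)(\hat g-g)\|_n\le2\tau$. From $\mathcal I(\hat g)\ge-n^{-2}$ we obtain
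$$\|\hat g-g\|_n^2\le2\|\mathsf P\boldsymbol\xi\|_n\|\hat g-g\|_n+4\tau\|\boldsymbol\xi\|_n+n^{-2}.$$
As $\tau$ is arbitrary, $\|\hat g-g\|_n\to0$ in probability.

*For the converse,* use the maps $H_\omega$ of Section A.3 with $t=D\wedge n^{2/(d-1)}$, $r=\sqrt t\,n^{-1/(d-1)}$ and $\nu_j=1$ for $j<d$. Then $l_j=n^{-1/(d-1)}$ for $j<d$. Take as centers the lattice points in $[-1,1]^{d-1}\times\{0\}$.

If $(y,0)$ lies in the core of cell $i$, then by (10) all inputs to the denoiser stay in that core, and
$$g_{H_\omega}(y)=g(y)+\omega_i\theta\,\mathbf e,\qquad\theta=2\kappa r(1-\beta^D)\in[\kappa r/2,\ r/2].$$
If $(y,0)$ lies in no cell with $\omega_i\ne0$, then $g_{H_\omega}(y)=g(y)$.

Call a cell *good* if it contains exactly one point $(\mathbf y_l,0)$, this point lies in its core, and $\langle\boldsymbol\xi_l,\mathbf e\rangle\ge1$. There are at least $cn$ cells. A sample falls in a given core with probability at least $c/n$, and in a given cell with probability at most $0.8/n$. So each cell is good with probability at least $c$. Changing one sample changes the number of good cells by at most two. By McDiarmid's inequality, at least $cn$ cells are good with probability tending to one.

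Set $\omega_i=1$ on good cells and $\omega_i=0$ elsewhere. Each good cell contributes at least $(2\theta-\theta^2)/n\ge\theta/n$ to $\mathcal I(g_{H_\omega})$. With probability tending to one we therefore have
$$2\sqrt d\,\|\hat g-g\|_n\ge\mathcal I(\hat g)\ge cr-n^{-2}.$$
If $D_n$ is not $o(n^{2/(d-1)})$, then $r$ is bounded away from zero along a subsequence, and $\hat g$ is inconsistent. ∎
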